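# What Remains of the Logistic Null for Interaction under Missing and Surrogate Factors

Claude

*Autonomous unpublished manuscript*

**Summary.** Tests for interaction between risk factors usually take additive logistic regression (LR) as the null hypothesis. Yu et al. showed that LR, unlike their Asymmetric Independence Model (AIM), loses its form when causal factors are missing or are measured through surrogates. We ask what it turns into: which risk tables can an LR model with no interaction produce? We work under the conditional independence assumptions that preserve AIM, allowing causal factors with any finite number of levels and effects of any size. If each surrogate orders the effect of its causal factor stochastically, we prove that the attainable relative risks fill, up to its boundary, an explicit polyhedral cone. This cone imposes constraints beyond monotonicity exactly when there are at least four observed factors, or three factors with at least three levels each. For unrestricted surrogates, every table with risks between $a$ and $Ra$ is attained if $aR^M<1$, where $M$ is the number of cells divided by the largest number of levels. Case-control data with unknown prevalence therefore cannot reject this null. If the largest factor has at least $M$ levels, as in every two-way table, the threshold is optimal up to a factor $1+O_M(1/R)$. For $N$ factors in general and $a\le 1/2$, the exponent $M$ is optimal up to a factor $O(N^3\log M)$.

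# 1 Introduction

A test for interaction compares the joint effect of several risk factors with the prediction of a null model. That model describes the causal factors, while the data describe whatever was measured. Some causal factors are not recorded at all, and others are represented by markers or questionnaire items. A rejection is evidence of interaction only if these gaps in measurement could not have caused it.

This point was developed by Yu, Miller, Langefeld, Herrington and Wang (Yu(2015)). They proposed AIM, in which the log-probability of health is additive, and proved that its form survives missing and surrogate factors. They gave counterexamples for LR and argued that, in practice, it cannot be corrected.

The counterexamples show that the observed table leaves the logistic family, but they do not say how far it can go. One could still correct the *test*, by taking as the null every table that additive LR can produce under these two effects. Whether this leaves anything to test is the subject of this paper.

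**A Crossover Produced by Surrogates**

One might expect crossover interactions to be safe, since no change of scale removes them (Berrington(2007)). Consider, however, two causal allele counts $X_1,X_2\in\{0,1,2\}$ with

$$\operatorname{logit}P(C=1|X_1,X_2)=20(X_1+X_2-2.5),$$

where $C=1$ denotes disease. We observe binary surrogates $X_1',X_2'$, given which the allele counts are independent with the distributions in Table 1.

| allele count | 0 | 1 | 2 |
|---|---|---|---|
| $X_1$ given $X_1'=0$ | 0 | 1 | 0 |
| $X_1$ given $X_1'=1$ | 0.9 | 0 | 0.1 |
| $X_2$ given $X_2'=0$ | 0.9 | 0 | 0.1 |
| $X_2$ given $X_2'=1$ | 0 | 0.99 | 0.01 |

Table 1. Causal factors given their surrogates.

Up to an error below $e^{-10}$, the observed risk is the probability that $X_1+X_2\ge3$. Table 2 shows the result. Each surrogate raises the risk tenfold in one stratum and lowers it tenfold in the other.

| risk | $X_2'=0$ | $X_2'=1$ |
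|---|---|---|
| $X_1'=0$ | 0.100 | 0.010 |
| $X_1'=1$ | 0.010 | 0.100 |

Table 2. Observed risks under an LR model with no interaction.

In the next section we show that the reach of this effect is governed by the rarity of the disease. We i) determine the relative risks attainable with surrogates that respect an ordering; ii) show that all relative risks are attainable without such an ordering; and iii) find how rare the disease must be for this, with an asymptotically exact constant for two-way tables.

# 2 The Corrected Logistic Null

There are $N\ge2$ observed factors $X_i'\in\{0,\ldots,K_i-1\}$, numbered so that $2\le K_1\le\cdots\le K_N$. Their joint distribution is arbitrary, with all cells positive. The *risk table* is $p(x)=P(C=1|X'=x)$, and we put

$$M=K_1K_2\cdots K_{N-1}.$$

Each $X_i'$ is a surrogate for a causal factor $X_i$, and $Z$ collects the missing factors. As in Appendix E of (Yu(2015)), the causal factors need not be binary. We require only that $X_i$ and $Z$ take finitely many values.

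**Assumption 1:** the causal model is LR with no interaction,

$$\operatorname{logit}P(C=1|X,Z,X')=\beta_0(Z)+\sum_{i=1}^N\beta_i(X_i).\tag{1}$$

**Assumption 2:** given $X'=x$, the variables $X_1,\ldots,X_N,Z$ are independent. The distribution of $X_i$ depends only on $x_i$, and that of $Z$ does not depend on $x$.

We call a table *explainable* if some model satisfying both assumptions produces it exactly. The explainable tables form the corrected logistic null. If the logit in (1) is replaced by the log-probability of health, Assumption 2 makes $1-p(x)$ a product over the factors, so the corresponding null for AIM is AIM itself.

**Ordered Surrogates**

We call the surrogates *ordered* if, for each $i$, the distribution of $\beta_i(X_i)$ given $X_i'=k$ is stochastically nondecreasing in $k$. A *threshold table* is a table of the form

$$t(x)=\mathbf 1\Big[\sum_i\varphi_i(x_i)>0\Big],\qquad\text{each }\varphi_i\text{ nondecreasing}.$$

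There are finitely many of these. Let $\mathcal C$ be the polyhedral cone of their nonnegative linear combinations.

**Theorem 1: (a) Every table that is explainable with ordered surrogates lies in $\mathcal C$. (b) The cone $\mathcal C$ has nonempty interior. If $v$ is an interior point, then $cv$ is explainable with ordered surrogates for all sufficiently small $c>0$. (c) The cone $\mathcal C$ consists of all nonnegative nondecreasing tables if and only if $N=2$, or $N=3$ and $K_1=2$.**

*Proof:* See Appendix B.

*Comments:*

1) Relative risks determine a table up to a scalar. Thus (a) and (b) describe the attainable relative risks completely, apart from the boundary of $\mathcal C$. The answer is convex, although Assumption 2 does not permit mixing over models. When the disease is rare, independent surrogates can imitate such mixing.

2) With four binary factors, one constraint beyond monotonicity is

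$$p(1100)+p(0011)+p(0000)\le p(1010)+p(0101)+p(1111).\tag{2}$$

It holds at every prevalence. It fails when either pair of exposures raises the risk to a common ceiling and no other combination raises it.

3) If a causal factor is binary, the levels of its surrogate can always be numbered so that they are ordered. Hence (2) is also valid for the binary factors emphasized in (Yu(2015)), under Assumption 2, whatever the missing factors and error rates. The converse (b) uses causal factors with many levels.

**Unrestricted Surrogates**

Without an ordering, no constraint on relative risks remains.

**Theorem 2: Let $a>0$, $R\ge1$ and $aR^M<1$. Then every table with entries in $[a,Ra]$ is explainable. It suffices to use no missing factors, $K_i+1$ levels for $X_i$ when $i<N$, and $M+1$ levels for $X_N$.**

*Proof:* See Appendix C.

**Corollary: Let $P_0$ and $P_1$ be any strictly positive distributions of $X'$ among controls and cases, and let $R$ be the largest odds ratio between two cells. For every prevalence $0<\pi<R^{-M}$, some model satisfying Assumptions 1 and 2 has prevalence $\pi$ and exactly these two distributions. In particular, if the prevalence is unknown, a case-control test of level $\alpha$ for the corrected null has power at most $\alpha$ against every such pair.**

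*Proof:* Give $X'$ the distribution $(1-\pi)P_0+\pi P_1$ and put $p=\pi P_1/((1-\pi)P_0+\pi P_1)$. The smallest entry $a$ of $p$ is at most its mean $\pi$, and the largest is at most $Ra$. Apply Theorem 2. Q.E.D.

**Sharpness of the Threshold**

For $R>1$, call the pair $(a,R)$ *universal* if every table with entries in $[a,Ra]$ is explainable. The first converse to Theorem 2 covers all two-way tables and identifies the constant as well as the exponent.

**Theorem 3: (a) If $K_N\ge M$ and $(a,R)$ is universal, then**

$$aR^M\le1+\frac{M(M+1)!}{R}.$$

**(b) Deciding whether a given two-way table of rational numbers is explainable is NP-hard.**

*Proof:* See Appendix D.

Part (a) is informative when $R$ is large compared with $M$. The next bounds also apply to modest relative risks in large tables.

**Theorem 4: Suppose that $(a,R)$ is universal. (a) For all $K_1,\ldots,K_N$,**

$$M\log R\le4N^3(\log_2M)\log(1+1/a).$$

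**(b) If $K_N\ge2^M$, then for every $\ell>0$,**

$$M\log R\le(1+1/\ell)\log(1+\ell/a).$$

*Proof:* See Appendix E.

*Comments:*

1) The condition of Theorem 2 reads $M\log R<\log(1/a)$. With $\ell=\log(1/a)$, the bound in (b) becomes $\log(1/a)+\log\log(1/a)+O(1)$ as $a\to0$, uniformly in $M$.

2) For $N$ binary surrogates and $a\le1/2$, the supremum of $\log R$ over universal pairs lies between $2^{1-N}\log(1/a)$ and $8N^4$ times this quantity. We have not closed this polynomial gap.

# 3 Application to Published Datasets

Table 3 applies the Corollary to four $2\times2$ studies whose counts are tabulated in (Yu(2015)). Here $M=2$, and causal factors with three levels suffice.

| study | largest odds ratio | reproduced exactly at any prevalence below |
|---|---|---|
| thrombosis (Legnani et al.) | 27.4 | 0.13% |
| thrombosis (Martinelli et al.) | 18.1 | 0.30% |
| bladder cancer, NAT2 and smoking | 3.18 | 9.8% |
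| esophageal cancer, alcohol and smoking (all subjects) | 3.49 | 8.2% |

Table 3. Prevalences at which LR with no interaction reproduces the empirical case and control distributions.

These figures do not suggest that the reported interactions are false. They show that, at such prevalences, no arrangement of odds ratios of these sizes could refute additive LR without further knowledge of the surrogates or of the causal effects.

# 4 Related Work and Discussion

Our question starts from the counterexamples in (Yu(2015)). It has long been known that omitted covariates distort nonlinear regressions (Gail(1984)), that misclassification can create apparent heterogeneity of effects (Greenland(1980)), and that it can reverse a trend when an exposure has more than two levels (Dosemeci(1990)). In genetics, interaction created by imperfect markers is called phantom epistasis (de los Campos(2019)). These works establish that distortions occur. We know of no earlier description of their full range for LR, or of its dependence on prevalence.

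The closest mathematical work concerns intransitive dice. By Lemma 1 below, a two-way explainable table consists of probabilities $P(A_k>B_j)$ for independent variables. The $2\times2$ case is thus a cycle of four dice, as in Efron's example. Extremal cycles were studied in (Usiskin(1964)) and the set of attainable cycles in (Vuksanovic(2021)). A related exact boundary for cycles of events appears in (He(2017)). For $2\times2$ tables, our construction is of the same kind as these classical ones. Dice with any prescribed pattern of winners are constructed in (Angel(2016)) and (Akin(2019)). Our results prescribe every probability, allow any number of factors, and identify the threshold in the rare-event regime.

Several ingredients are borrowed. The two non-threshold sets in Appendix B are standard in threshold logic and discrete tomography (Muroga(1971), Fishburn(1991)). The representation used there for $K_1=2$ is a form of the bisemiorder theorem (Ducamp(1969)). The idea of obtaining correlations by discarding most trials is familiar from the detection loophole in Bell experiments (Pearle(1970)). Here the discarding must be done by a single additive score.

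Our constructions use large coefficients and specially chosen surrogates. They describe what Assumptions 1 and 2 permit, and need not be typical of practice. Bounds on effect sizes or on the number of causal levels would give a smaller null, which we have not characterized. We also do not treat disease subtypes.

# 5 Conclusions

Under the same assumptions on missing and surrogate factors, AIM stays fixed while LR expands to a set of full dimension. With ordered surrogates and causal factors of any finite size, its relative risks fill a polyhedral cone, and interactions among four binary factors can be tested through inequalities such as (2). With unrestricted surrogates, every pattern of relative risks up to $R$ is explained once the lowest risk is below $R^{-M}$. For two-way tables of fixed size, this threshold is asymptotically exact as $R$ grows.

# 6 Supplementary

**Appendix A: Representation by Independent Scores**

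A *score system* is a family of independent real random variables $Y_{i,k}$, with $1\le i\le N$ and $0\le k<K_i$. Its table is $x\mapsto P(\sum_iY_{i,x_i}>0)$. It is *ordered* if $Y_{i,k}$ is stochastically nondecreasing in $k$.

*Lemma 1:* Every explainable table is the table of a score system, which is ordered if the surrogates are. The scores of any one chosen factor may be taken to have everywhere positive densities.

*Lemma 2:* Let $\mathcal B=\{q:\|q-p\|_\infty\le\eta\}$, with $\eta>0$. Suppose that each $q\in\mathcal B$ is assigned a score system whose table is within $\eta/2$ of $q$. Suppose that the scores take values in fixed finite sets, with probabilities continuous in $q$, and that every total $\sum_iY_{i,x_i}$ is almost surely nonzero. Then $p$ is explainable without missing factors, and with ordered surrogates if the systems are ordered.

*Proof of Lemma 1:* Let $\xi$ be an independent standard logistic variable. The risk in (1) is the conditional probability that $\beta_0(Z)+\sum_i\beta_i(X_i)+\xi>0$. Give $Y_{i,k}$ the distribution of $\beta_i(X_i)$ given $X_i'=k$, and add an independent copy of $\beta_0(Z)+\xi$ to each score of the chosen factor. This addition preserves stochastic order and gives a positive density. By Assumption 2, the table is $p$. Q.E.D.

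*Proof of Lemma 2:* Given $X_i'=k$, let $X_i$ be distributed as $Y_{i,k}$, and take the logit to be $\tau\sum_iX_i$. The resulting explainable table $T(q)$ is continuous in $q$. The totals range over a finite set of nonzero numbers, so for large $\tau$ we have $\|T(q)-q\|_\infty\le\eta$ throughout $\mathcal B$. Thus $q\mapsto p+q-T(q)$ maps $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $T(q)=p$. Q.E.D.

We will often view a table as a matrix. Its rows are the $M$ cells of the first $N-1$ factors, and its columns are the levels of the last. Let $A_k$ be the sum of the first $N-1$ scores in row $k$, and let $B_j=-Y_{N,j}$. Then

$$p_{kj}=P(A_k>B_j),\qquad A_k\text{ independent of }B_j.\tag{3}$$

**Appendix B: Proof of Theorem 1**

*Part (a).* Take the ordered system of Lemma 1, with distribution functions $F_{i,k}$. Let $U_1,\ldots,U_N$ be independent and uniform on $(0,1)$. The random functions $\varphi_i(k)=F_{i,k}^{-1}(U_i)$ are nondecreasing, and $p$ is the expectation of the threshold table that they define.

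*Part (b).* The indicator of each set $\{x:x\ge y\}$ is a threshold table, and these indicators form a basis. Hence $\mathcal C$ has nonempty interior.

List the nonzero threshold tables as $t_0,\ldots,t_{L-1}$. Represent $t_l$ by nondecreasing functions $\varphi_{i,l}$ with $|\varphi_{i,l}|<1/(2N)$ and $\sum_i\varphi_{i,l}(x_i)\ne0$ for all $x$. This is possible by a small shift and a rescaling.

An interior point $v$ is a combination of all the $t_l$ with positive weights. Since the $t_l$ span, there is $\eta>0$ such that each $u$ with $\|u-v\|_\infty\le\eta$ can be written as $u=\sum_lw_l(u)t_l$, with positive weights that are affine in $u$.

Put $G=1+L+\cdots+L^{N-2}$ and $s=(L-1)G$. Define nonnegative integers

$$s_i(l)=lL^{i-1}\quad(i<N),\qquad s_N(l)=(L-1-l)G.$$

By uniqueness of expansions in base $L$,

$$\sum_is_i(l_i)=s\iff l_1=\cdots=l_N.\tag{4}$$

Given a small $c$, let $\epsilon=c^{1/(N+s)}$. Each score $Y_{i,k}$ independently chooses mode $l$ with probability $\epsilon^{1+s_i(l)}$, multiplied by $w_l(u)$ when $i=N$. In mode $l$ it equals $s_i(l)+\varphi_{i,l}(k)$, with $s$ subtracted when $i=N$. With the remaining probability it equals a fixed negative number so large in magnitude that the total is negative. The mode probabilities do not depend on $k$, so the system is ordered.

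Suppose that all $N$ scores of a cell choose modes. There are three cases.

- If $\sum_is_i(l_i)<s$, the total is negative.
- If $\sum_is_i(l_i)>s$, the total is positive. These choices have probability $O(\epsilon^{N+s+1})=O(c\epsilon)$.
- If the sum equals $s$, then by (4) all modes equal some $l$. This has probability $c\,w_l(u)$. The total is nonzero, and is positive exactly when $t_l(x)=1$.

The table is therefore $cu+O(c\epsilon)$, uniformly in $u$. For all small $c$, Lemma 2 applies to the cube of radius $c\eta$ about $cv$.

*Part (c).* A nonnegative nondecreasing table is a nonnegative combination of indicators of up-sets, that is, sets closed under raising coordinates.

First let $N=3$ and $K_1=2$. We show that the indicator of every up-set $U$ is a threshold table. The sections $U_k=\{(e,j):(e,j,k)\in U\}$ are up-sets that increase with $k$. Rank the pairs $(e,j)$ by the number of sections containing them, breaking ties by $e+j$ and then by $e$. This ranking extends the product order, and each $U_k$ is a final segment of it.

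Let $y_j<z_j$ be the ranks of $(0,j)$ and $(1,j)$. Both increase with $j$. Let $h$ be the piecewise linear function with $h(y_j)=z_j$ and slope one outside these points. It is an increasing bijection of the line with $h(y)\ge y+1$. Define $\psi$ to map $[0,h(0))$ linearly onto $[0,1)$, and extend it by $\psi(h(y))=\psi(y)+1$.

Then $\psi$ is strictly increasing, and it sends the rank of $(e,j)$ to $e+\psi(y_j)$. Consequently $U_k=\{(e,j):e+\psi(y_j)>\theta_k\}$ for some nonincreasing $\theta_k$, as required. The case $N=2$ follows by adjoining an idle binary factor.

Next let $N\ge4$, and hold all factors after the fourth at level zero. We verify (2) for a threshold table $t$. If $t(0000)=1$, both sides equal 3, so assume $t(0000)=0$. If the left side is positive, then $t(1111)=1$. If it equals 2, the scores of $1100$ and $0011$ have a positive sum. The scores of $1010$ and $0101$ have the same sum, so one of them is positive. Thus (2) holds on $\mathcal C$. It fails for the indicator of the up-set generated by $1100$ and $0011$.

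Finally let $N=3$ and $K_1\ge3$. The cells $012,120,201$ have the same total score as the cells $021,210,102$. If a threshold table equals one on all of the first three, it therefore equals one on at least one of the second three. Together with monotonicity, this shows that every $p\in\mathcal C$ satisfies

$$p(012)+p(120)+p(201)\le p(021)+p(210)+p(102)+2p(222).$$

This fails for the indicator of the up-set generated by the first three cells. Q.E.D.

**Appendix C: Proof of Theorem 2**

Number the rows by $k=\sum_{i<N}c_ix_i\in\{0,\ldots,M-1\}$, where $c_1=1$ and $c_{i+1}=c_iK_i$.

*Lemma 3:* Let $0<r<1$. Suppose that $p$ is positive, that $p_{k+1,j}>r\,p_{kj}$ for all $k<M-1$ and all $j$, and that $p_{M-1,j}<r^{M-1}$ for all $j$. Then $p$ is explainable, with the numbers of levels stated in Theorem 2.

Under the hypotheses of Theorem 2, we have $p_{k+1,j}\ge p_{kj}/R$ and $p_{M-1,j}\le Ra<R^{-(M-1)}$. Lemma 3 applies with $r$ slightly below $1/R$. Q.E.D.

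*Proof of Lemma 3:* The hypotheses hold for all $q$ in a small cube about $p$. For such $q$ and each $j$, the numbers $q_{kj}r^{-k}$ increase with $k$ and lie in $(0,1)$. So there is a variable $D_j\in\{0,\ldots,M\}$ with

$$P(D_j\le k)=q_{kj}r^{-k},\qquad 0\le k<M.$$

Put $Y_{N,j}=1/2-D_j$. For $i<N$, let $Y_{i,x_i}$ equal $c_ix_i$ with probability $r^{c_ix_i}$, and $-M$ otherwise.

If any of the first $N-1$ scores is $-M$, the total is negative. With probability $r^k$ none is, and then the total is positive exactly when $D_j\le k$. Hence the table of this system is $q$. All totals are half-integers, so Lemma 2 applies. Q.E.D.

**Appendix D: Proof of Theorem 3**

Both parts follow from an inequality over paths.

*Lemma 4:* Suppose that an $m\times m$ submatrix of an explainable table, $m\ge2$, has diagonal entries equal to $b$ and all other entries at most $a$. Then, with $\sigma$ ranging over the permutations of $1,\ldots,m$,

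$$b^m\Big(1-m(m+1)!\,\frac{a^m}{b^{m+1}}\Big)\le\max_\sigma\prod_{k=1}^{m-1}p_{\sigma(k+1),\sigma(k)}.\tag{5}$$

*Part (a).* Take a table with $M$ diagonal entries equal to $b=Ra$ and all other entries equal to $a$. The right side of (5) is $a^{M-1}$. Dividing by it gives $aR^M-M(M+1)!/R\le1$.

*Part (b).* Deciding whether a directed graph has a Hamiltonian path is NP-complete (Garey(1979)). Given a graph on $m\ge2$ vertices, let

$$t=2m(m+1)!+3,\qquad b=\tfrac12t^{-(m-1)}.$$

Put $p_{kk}=b$. For $k\ne j$, put $p_{kj}=b/t$ if $j\to k$ is an arc, and $p_{kj}=b/t^2$ otherwise. This table can be computed in polynomial time.

If a Hamiltonian path exists, number the rows and columns along it. Then $p_{k+1,j}\ge p_{kj}/t$ for all $j$, and every entry is below $t^{-(m-1)}$. Lemma 3, with $r$ slightly below $1/t$, shows that $p$ is explainable.

If no such path exists, the right side of (5) is at most $b^{m-1}t^{-m}=2b^m/t$. With $a=b/t$, the left side is $3b^m/t$. So $p$ is not explainable. Q.E.D.

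*Proof of Lemma 4:* Use (3), with each $B_j$ continuous. Let $W_k$ have the distribution of $B_k$ given $A_k>B_k$.

Take any sequence $i_1,\ldots,i_d$ of indices, with repetitions allowed. Draw mutually independent copies $A^{(u)}$ of $A_{i_u}$ and $B^{(u)}$ of $B_{i_u}$. Suppose that $A^{(u)}>B^{(u)}$ for all $u$ and that $B^{(1)}<\cdots<B^{(d)}$. Then $A^{(u+1)}>B^{(u)}$ for all $u<d$. These last events involve disjoint variables and so are independent. Thus, for independent copies $W^{(u)}$ of $W_{i_u}$,

$$b^d\,P(W^{(1)}<\cdots<W^{(d)})\le\prod_{u<d}p_{i_{u+1},i_u}.\tag{6}$$

Let $O$ be the random order of independent $W_1,\ldots,W_m$. Replacing $W_k$ by an independent copy changes $O$ only if another variable lies between the two copies. In that event, the $m+1$ variables are sorted with no equal indices adjacent. By (6), each such ordering has probability at most $a^m/b^{m+1}$, and there are at most $(m+1)!$ of them.

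Replacing all $m$ variables in turn gives an independent copy $O'$ of $O$. Therefore

$$\max_\sigma P(O=\sigma)\ge\sum_\sigma P(O=\sigma)^2=P(O=O')\ge1-m(m+1)!\,\frac{a^m}{b^{m+1}}.$$

Apply (6) with $d=m$ to the most likely order. Q.E.D.

**Appendix E: Proof of Theorem 4**

We use two published results.

- *Sauer's lemma* (Sauer(1972)): a family of subsets of an $H$-element set that shatters no set of more than $D$ elements has at most $\sum_{j\le D}\binom Hj\le(H+1)^D$ members.
- *The topological Radon theorem* (Bajmóczy(1979)): every continuous map from a simplex with $d+2$ vertices to $\mathbb R^d$ takes the same value at two points lying in disjoint faces.

Write $b=Ra$. For $\gamma>0$ and an integer $L\ge1$, let

$$\rho=(1+1/\gamma)^{1/L},\qquad s_j=\gamma(\rho^j-1),$$

so that $0=s_0<\cdots<s_L=1$. Suppose that $S$ and $\tilde S$ are survival functions such that $S(y)>s_j$ implies $\tilde S(y)\ge s_j$, for all $y$ and $0<j<L$. Since $s_{j+1}+\gamma=\rho(s_j+\gamma)$, we then have

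$$S+\gamma\le\rho(\tilde S+\gamma).\tag{7}$$

*Part (a).* Discard levels of the last factor until it has $K=K_{N-1}\le M$ levels. There are now $n=MK\le M^2$ cells, and all $2^n$ tables with entries in $\{a,b\}$ are explainable. Set

$$\gamma=a,\qquad\lambda=\frac{2\log(1+1/a)}{\log R},\qquad L=\lfloor N\lambda\rfloor+1.$$

Then $\rho^N<\sqrt R\le(a+b)/(2a)$. We must show that $M\le2N^3\lambda\log_2M$. This is immediate if $L>M$, so assume $L\le M$.

Take a score system for one of these tables $p$. Write each score as $Y=Q(U)$, with $U$ uniform and $Q(u)=\inf\{y:P(Y>y)\le u\}$. Define $Y^-=Q(s_j)$ when $s_{j-1}<U\le s_j$ and $j<L$, and $Y^-=-\infty$ when $U>s_{L-1}$. Then $Y^-\le Y$, and the survival functions of $Y$ and $Y^-$ satisfy (7).

Let $p^-$ be the table of the rounded scores. Replacing the scores of a cell one at a time gives

$$p^-\le p,\qquad p+a\le\rho^N(p^-+a).$$

Hence $p(x)=b$ exactly when $p^-(x)>a$, and so $p^-$ determines $p$.

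The rounded scores have fixed probabilities, and their finite values form a vector in $\mathbb R^D$, where $D\le NK(L-1)\le N^2K\lambda$. The table $p^-$ is determined by which of $H=n(L-1)^N$ fixed linear forms in this vector are positive.

No $D+1$ of these forms can be shattered. Indeed, they satisfy a linear relation with some positive coefficient, so it is impossible for exactly those with positive coefficients to be positive. Since $H+1\le nL^N\le M^{N+2}$, Sauer's lemma gives

$$MK=n\le D\log_2(H+1)\le N^2K\lambda(N+2)\log_2M.$$

The claim follows from $N+2\le2N$.

*Part (b).* Take $L=M$ and $\gamma=a/\ell$. Choose a table whose columns include every vector in $\{a,b\}^M$. Represent it by (3), with each $A_k$ having a positive density and survival function $S_k$.

For $\theta$ in the probability simplex on the rows, let $S_\theta=\sum_k\theta_kS_k$ and $y_j(\theta)=S_\theta^{-1}(s_j)$, for $0<j<M$. These quantiles are continuous in $\theta$. By the topological Radon theorem, there are $\theta,\theta'$ with disjoint supports at which $y_2,\ldots,y_{M-1}$ agree. For $M=2$, simply take the two vertices. Name the two points so that $y_1(\theta)\le y_1(\theta')$. Then (7) holds with $S=S_\theta$ and $\tilde S=S_{\theta'}$.

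Some column $j$ equals $b$ on the support of $\theta$ and $a$ on the support of $\theta'$. Evaluating (7) at $B_j$ and taking expectations gives $b+\gamma\le\rho(a+\gamma)$. By concavity of the logarithm,

$$\frac{\ell}{\ell+1}\log R\le\log\frac{\ell R+1}{\ell+1}=\log\frac{b+\gamma}{a+\gamma}\le\frac1M\log(1+\ell/a).$$

Q.E.D.
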